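\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ts}{\tilde\sigma}

\title{\textbf{Rigid Interfaces and Boundary Consistency for Gibbs--Potts Clustering under Polynomial Dependence}}
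\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimisers of a Potts energy on $\Z^d$ whose couplings and fields are local functions of a stationary Gaussian field. The field has a nugget effect and covariance $O(|s-t|^{-\alpha})$, and the law of the disorder is symmetric in the labels. For $d\ge4$, $\alpha>2$ and weak disorder, we prove that every flat axis-parallel interface between two labels becomes a ground state after modification on a sparse set with finite components. This gives rigid interfaces at zero temperature for the random-field Ising and Potts models and for weakly diluted ferromagnets, with independent or long-range dependent disorder.

Under the same conditions, we deduce that Gibbs--Potts clustering of spatial functional data with known prototypes locates such a boundary at the exact lattice layer. This holds in a cube of side of order $L$ for all vanishing contrasts down to $(\log L)^C/L$. The conditions on $d$ and $\alpha$ are sharp. For two labels and constant couplings, boundary consistency fails at every noise level and every vanishing contrast if $d\in\{2,3\}$, or if the covariance is positive and of exact order $|s-t|^{-\alpha}$ with $\alpha\le2$.
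\end{abstract}

\section{Introduction}

Curves recorded over a lattice, as in medical imaging or environmental monitoring, often come from a few homogeneous regions. A standard way to recover the regions is to minimise a Potts energy, which adds a measure of fit at each site to a penalty for each pair of neighbours with different labels \citep{GG,GPS}.

Spatial dependence of the errors complicates the analysis. \citet{Bouka} studies functional nearest-neighbour regression on $\Z^d$ with error covariance of order $|s-t|^{-\alpha}$, and obtains bounds that change regime at $\alpha=d$. That paper ends by proposing a functional Gibbs--Potts energy with data-dependent couplings. It asks for the boundary consistency and the phase transitions of the resulting clustering under long-range errors. We address this question for minimisers of the energy.

The difficult case is that of a faint contrast between the regions. The energy is then close to that of a random-field Potts model, and the question is whether an interface stays flat in a random environment. Moving a patch of side $r$ by one layer costs about $r^{d-2}$. The noise summed over the patch is of size about $r^{d-1-\min(\alpha,d-1)/2}$. This heuristic, in the style of \citet{IM} and \citet{Nat}, suggests that the decisive condition is
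\begin{equation}\label{eq:threshold}
\min(\alpha,d-1)>2 .
\end{equation}

Without disorder, rigidity of interfaces at low temperature is due to \citet{Dob}. For independent random fields, order in the bulk holds when $d\ge3$ \citep{Imb,BK,DZ} and fails when $d=2$ \citep{AW}. These results do not concern interfaces. \citet{BoK94,BoK96} treated disordered interfaces in the solid-on-solid approximation, which excludes overhangs and fluctuations of the bulk. The closest result is that of \citet{BGP}. They proved that the Ising ferromagnet has interface ground states for $d\ge4$ when there is no field and the couplings are independent and sufficiently concentrated. They also proved convergence of the finite-volume Dobrushin interfaces, which we do not consider. To our knowledge, interface ground states were not known for the random-field Ising model, even with independent fields. In the statistical literature, \citet{Cai} analyse a Potts prior in its disordered phase, and \citet{BS} study consistency of spatial clustering for complex objects.

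We work with disorder that is driven by a Gaussian field with a nugget effect and is symmetric in the labels. Our results are the following.
\begin{enumerate}
\item[(i)] Under \eqref{eq:threshold} and for weak disorder, every flat axis-parallel interface gives rise to a ground state (Theorem~\ref{th:rigid}). The number of labels is arbitrary. Random fields and random couplings may both be present, and rare couplings may be zero or negative.
\item[(ii)] Under \eqref{eq:threshold} and for weak noise, the clustering finds such a boundary at the exact layer, for vanishing contrasts down to $(\log L)^C/L$ (Theorem~\ref{th:local} and Corollary~\ref{cor:bc}).
\item[(iii)] Neither half of \eqref{eq:threshold} can be weakened, even to an equality. We show this for two labels and constant couplings (Theorem~\ref{th:sharp}).
\end{enumerate}
Thus for $d\ge4$ the critical exponent for this problem is $2$, and boundary consistency survives throughout the long-range regime $2<\alpha\le d$.

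The methods of \citet{DZ} and \citet{BGP} flip or shift the disorder inside a region. For a correlated field this changes the law, so we use only global symmetries. The proof combines three mechanisms.
\begin{enumerate}
\item Rare defects are enclosed in boxes, inside which the labels are optimised.
\item The energy gained in a box is rewritten as a nearest-neighbour potential spread over many columns. This rests on a dichotomy: a labelling is either flat on a shell around the defect, or has a large excess area there.
\item These potentials are averaged horizontally, at a cost that is a small fraction of the excess area.
\end{enumerate}
Absorbing small-scale excitations into an effective disorder is the idea of \citet{Imb}, \citet{BK} and \citet{BoK94}. Sorting defects into isolated islands at rapidly growing scales follows \citet{Gacs}. The proof of (iii) adapts the comparison of surface and volume terms of \citet{AW}.

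Section~\ref{s:frame} sets out the model, and Section~\ref{s:conc} gives three local estimates. Section~\ref{s:rigid} proves rigidity, Section~\ref{s:bc} boundary consistency, and Section~\ref{s:sharp} the converse. Section~\ref{s:end} lists what remains open. One probability estimate is proved in the Appendix.

\section{Spatial Functional Framework and Assumptions}\label{s:frame}

Let $d,K\ge2$. Distances on $\Z^d$ use the supremum norm $|\cdot|$, while edges and connectivity refer to the nearest-neighbour graph. We write $\Lambda_L=[-L,L]^d\cap\Z^d$, and $A^{+r}$ for the set of sites within distance $r$ of a set or a site $A$. The last coordinate is the \emph{height}. Edges parallel to $e_d$ are \emph{vertical}, and the others are \emph{horizontal}. A \emph{column} is a vertical line. A \emph{square} of side $r$ is a translate of $\{0,\dots,r-1\}^{d-1}\times\{0\}$.

A labelling is a map $\sigma:\Z^d\to\{1,\dots,K\}$, and it \emph{cuts} the edge $st$ if $\sigma_s\ne\sigma_t$. Its formal energy is
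\begin{equation}\label{eq:H}
H(\sigma)=\sum_{s\sim t}J_{st}\1_{\{\sigma_s\ne\sigma_t\}}+\sum_sV_s(\sigma_s).
\end{equation}
We write $\sigma\approx\sigma'$ if the two labellings differ at finitely many sites. The difference $H(\sigma\mid\sigma')=H(\sigma)-H(\sigma')$ is then a finite sum. We call $\sigma'$ a \emph{ground state} if $H(\sigma\mid\sigma')\ge0$ for all $\sigma\approx\sigma'$.

Let $\theta^{a,b,z}$ equal $a$ at heights at most $z$ and $b$ above. The case $a=b$ is allowed and denoted $\theta^a$. These \emph{flat} labellings form the set $\Theta$. A labelling is \emph{flat on $A$} if it agrees on $A$ with a member of $\Theta$.

For $\theta\in\Theta$ and $\sigma\approx\theta$, the \emph{excess area} $\cE(\sigma\mid\theta)$ is the value of $H(\sigma\mid\theta)$ when $J\equiv1$ and $V\equiv0$. Thus
\begin{equation}\label{eq:excess}
\cE(\sigma\mid\theta)=\#\{\text{horizontal edges cut by }\sigma\}+\sum_{\text{columns}}(n_\sigma-n_\theta),
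\end{equation}
where $n_\sigma$ counts the cut edges in the column. In every column $n_\theta\le1$ and $n_\sigma\ge n_\theta$.

\begin{assumption}[Polynomial Covariance Decay with a Nugget]\label{a:gauss}
The field $(\xi_s)_{s\in\Z^d}$ is centred, stationary and Gaussian, with values in $\R^p$. There are $\alpha,\nu>0$ such that
\[
\|\mathrm{Cov}(\xi_s,\xi_t)\|_{\mathrm{op}}\le(1+|s-t|)^{-\alpha},\qquad
\mathrm{Var}\sum_s\langle u_s,\xi_s\rangle\ge\nu\sum_s\|u_s\|_2^2
\]
for all $s,t$ and all finitely supported $(u_s)$.
\end{assumption}

\begin{assumption}[Local and Label-Symmetric Disorder]\label{a:sym}
There are Borel maps $g_1,\dots,g_d$ and $v$ with $J_{s,s+e_i}=g_i(\xi_s,\xi_{s+e_i})\in[-2,2]$ and $V_s=v(\xi_s)\in\R^K$. The joint law of $(J,V)$ is unchanged when one permutation of the labels is applied at all sites.
\end{assumption}

Given $\eta\in(0,1/2)$, a site $s$ is \emph{defective} if $\max V_s-\min V_s>\eta$, or if $|J_{st}-1|>\eta$ for some $t\sim s$. The disorder is \emph{$\eta$-weak} if $\P(0\text{ is defective})\le\eta$.

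\begin{remark}[Examples]
The maps $g_i$ and $v$ need not be continuous. Taking $\xi$ independent therefore covers the random-field Ising model with any symmetric field law, multiplied by a small constant. It also covers independent couplings equal to $1$ with probability close to one, and to $0$ or $-1$ otherwise. For a dependent example, let $\xi$ have independent coordinates with covariance a small multiple of $(1+\|s\|_2^2)^{-\alpha/2}+\1_{\{s=0\}}$.
\end{remark}

We now specify the clustering problem. Let $\psi_1,\dots,\psi_K$ be known orthonormal prototypes in a Hilbert space. On $\Lambda_L$ we observe curves $X_s=\delta\psi_{\theta_s}+\varepsilon_s$, where $\theta$ is the true labelling and $\delta$ is the contrast.

\begin{assumption}[Functional Descriptors]\label{a:desc}
The descriptors $D_s(a)=\langle X_s,\psi_a\rangle$ equal $\delta\1_{\{\theta_s=a\}}+\epsilon\,\xi_s(a)$, where $\epsilon>0$. The field $\xi$ satisfies Assumption~\ref{a:gauss} with $p=K$, and its law is invariant under permutations of the $K$ coordinates.
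\end{assumption}

For a fixed $\tau\in(0,\infty]$, the clustering $\hat\sigma$ is a minimiser, over all labellings of $\Lambda_L$, of
\begin{equation}\label{eq:Hdelta}
H^\delta(\sigma)=\sum_{s\sim t}J^\delta_{st}\1_{\{\sigma_s\ne\sigma_t\}}-\sum_sD_s(\sigma_s),\qquad
J^\delta_{st}=\exp\Bigl(-\frac{\|D_s-D_t\|_2^2}{2\tau^2}\Bigr).
\end{equation}
Up to additive constants, this is the energy of \citet{Bouka} with the site term chosen as $\frac12\|X_s-\psi_a\|^2$. A relative weight between the two sums can be absorbed into $\delta,\epsilon,\tau$. That paper does not define boundary consistency, and we use the following notion.

\begin{definition}\label{d:bc}
The clustering is \emph{boundary consistent} along contrasts $(\delta_L)$ if, for every sequence $r_L\to\infty$,
\[
\sup_{\theta\in\Theta}\ \sup_\Sigma\ \P\bigl(\hat\sigma\ne\theta\text{ at more than a quarter of the sites of }\Sigma\bigr)\longrightarrow0,
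\]
where $\Sigma$ ranges over the squares in $\Lambda_{L/2}$ of side at least $r_L$.
\end{definition}

A square is one layer thick and may touch the true boundary. So the definition requires the boundary to be found at the exact layer, along any large patch.

\section{Local Concentration and Horizontal Averaging}\label{s:conc}

In Sections~\ref{s:conc}--\ref{s:bc} we suppose that $d\ge4$ and $\alpha>2$. Decreasing $\alpha$ preserves Assumption~\ref{a:gauss}, so we take $2<\alpha<3$ and put $\kappa=(\alpha-2)/4$. Constants $c,C$ depend only on $d,K,\alpha,\nu$ unless stated otherwise.

\begin{lemma}[Decoupling]\label{l:dec}
Let $A_1,\dots,A_n$ be disjoint finite sets, and let $f_i\ge0$ be a measurable function of $\xi|_{A_i}$. If
\[
q\ge1+\nu^{-1}\max_i\max_{s\in A_i}\sum_{j\ne i}\sum_{t\in A_j}(1+|s-t|)^{-\alpha},
\]
then $\E\prod_if_i\le\prod_i(\E f_i^q)^{1/q}$.
\end{lemma}

\begin{proof}
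Let $T$ be the covariance matrix of $(\xi|_{A_i})_i$, and $T_0$ its block-diagonal part. Theorem~1 of \citet{CDP} states that the conclusion holds for a centred Gaussian vector whenever $T\preceq qT_0$. By Schur's test $\|T-T_0\|_{\mathrm{op}}\le(q-1)\nu$, while $T_0\succeq\nu\,\mathrm{Id}$.
\end{proof}

A random field $(w_x)$ is \emph{$\ell$-local} if it is a translation-covariant function of $\xi$ and $w_x$ is determined by $\xi$ on $x^{+\ell}$. A random set is $\ell$-local if its indicator is.

\begin{lemma}[Concentration on Squares]\label{l:conc}
Let $w$ be $\ell$-local with $|w_x|\le\ell^d$, where $\ell\ge1$ is an integer. For a square $\Sigma$ of side $r\ge\ell$ and $u>0$,
\[
\P\Bigl(\Bigl|\frac1{|\Sigma|}\sum_{x\in\Sigma}w_x-\E w_0\Bigr|>u\Bigr)\le2\exp(-c\,u^2r^\alpha\ell^{-3d}).
\]
\end{lemma}

\begin{proof}
Split $\Sigma$ into $n_0=(2\ell+1)^{d-1}$ residue classes modulo $2\ell+1$. Within one class the cubes $x^{+\ell}$ are disjoint. Since $\alpha<d-1$, Lemma~\ref{l:dec} applies to them with $q=C\ell r^{d-1-\alpha}$. H\"older's inequality across the classes, followed by Lemma~\ref{l:dec} and Hoeffding's lemma, gives
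\[
\log\E\exp\Bigl(t\sum_{x\in\Sigma}(w_x-\E w_0)\Bigr)\le\tfrac12t^2n_0\,q\,\ell^{2d}|\Sigma|\le Ct^2\ell^{3d}r^{-\alpha}|\Sigma|^2
\]
for all real $t$. Chernoff's bound finishes the proof.
\end{proof}

A \emph{potential} is a family of real $K\times K$ arrays $U_x(a,b)$, with norm $\|U_x\|=\max_{a,b}|U_x(a,b)|$. We put
\[
U_x[\sigma]=U_x(\sigma_x,\sigma_{x+e_d}),\qquad U(\sigma\mid\theta)=\sum_x\bigl(U_x[\sigma]-U_x[\theta]\bigr).
\]
Let $P_jU_x$ be the average of $U$ over the square of side $2^j$ with smallest corner $x$.

\begin{lemma}[Horizontal Averaging]\label{l:avg}
Let $\bar U$ be an array that is invariant under permutations of the labels. Let $U$ be a potential with $P_jU_x\to\bar U$ as $j\to\infty$, for every $x$. Put
\[
\Delta_j(U,y)=2^j\max_{|x-y|\le2^j}\|P_jU_x-\bar U\|.
\]
Let $\theta\in\Theta$ and $\sigma\approx\theta$. If each horizontal edge cut by $\sigma$ has an endpoint $y$ with $\sum_{j\ge0}\Delta_j(U,y)\le t$, then
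\[
|U(\sigma\mid\theta)|\le(4t+2\|\bar U\|)\,\cE(\sigma\mid\theta).
\]
\end{lemma}

\begin{proof}
We have $\bar U(a,b)=u+u'\1_{\{a\ne b\}}$ with $|u'|\le2\|\bar U\|$. By \eqref{eq:excess}, $\bar U$ contributes at most $2\|\bar U\|\cE(\sigma\mid\theta)$ in absolute value. We may thus assume $\bar U=0$.

Let $f_x\in\R^{K\times K}$ be the unit array at $(\sigma_x,\sigma_{x+e_d})$ minus the unit array at $(\theta_x,\theta_{x+e_d})$. Then $f$ has finite support. The sums $S_j=\sum_x\langle P_jU_x,f_x\rangle$ satisfy $S_0=U(\sigma\mid\theta)$ and $S_j\to0$. Moreover,
\[
S_j-S_{j+1}=2^{1-d}\sum_{v\in\{0,2^j\}^{d-1}\times\{0\}}\ \sum_x\langle P_jU_x,f_x-f_{x-v}\rangle .
\]
Telescope $f_x-f_{x-v}$ along the path that moves one coordinate after another. For fixed $v$, an edge $e$ lies on at most $2^j$ of these paths. The increment of $f$ across $e$ has $\ell^1$ norm at most $2$, and it vanishes unless $e$ or $e+e_d$ is cut. Hence $|S_j-S_{j+1}|\le4\sum_e\Delta_j(U,y_e)$, where $e$ runs over the cut horizontal edges and $y_e$ is the given endpoint. Sum over $j$.
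\end{proof}

\section{Rigid Interfaces at Zero Contrast}\label{s:rigid}

\begin{theorem}[Rigidity]\label{th:rigid}
Let $d\ge4$, and let Assumptions~\ref{a:gauss} and~\ref{a:sym} hold with $\alpha>2$. There is $\gamma=\gamma(d,\alpha)>0$ with the following property. For each $\zeta>0$ there is $\eta_0=\eta_0(d,K,\alpha,\nu,\zeta)>0$ such that, if the disorder is $\eta$-weak with $\eta\le\eta_0$, then some random set $\cB\subset\Z^d$, depending covariantly on $(J,V)$, satisfies (a) and (b).
\begin{enumerate}
\item[(a)] Almost surely $\cB$ contains all defective sites. For all $r\ge0$,
\[
\P(0\text{ lies in a component of }\cB\text{ of diameter at least }r)\le\zeta e^{-r^\gamma}.
\]
\item[(b)] Almost surely, for every $\theta\in\Theta$ there is a ground state $\theta^*$ that equals $\theta$ off $\cB$. More precisely, for every $\sigma\approx\theta^*$ there is $\ts\approx\theta$, equal to $\sigma$ off $\cB$, such that
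\begin{equation}\label{eq:main}
H(\sigma\mid\theta^*)\ge\tfrac12\,\cE(\ts\mid\theta).
\end{equation}
\end{enumerate}
\end{theorem}

The components of $\cB$ are finite, so different $\theta$ give different ground states.

\subsection{Relaxed Energies}

We replace $V_s(a)$ by $\min\{V_s(a)-\min V_s,\,10d\}$, and undo this truncation at the end. Assumption~\ref{a:sym} and the set of defective sites are unaffected.

Let $A\subset\Z^d$ have finite components. Let $\sigma^A$ be obtained from $\sigma$ by minimising $H$ in each component, given the labels outside $A$, with ties broken lexicographically. The \emph{relaxed energy} is $H_A(\sigma)=H(\sigma^A)$, and differences $H_A(\sigma\mid\sigma')$ are defined for $\sigma\approx\sigma'$. It has three evident properties.
\begin{enumerate}
\item[(R1)] It does not depend on the labels in $A$.
\item[(R2)] It is a sum of terms: one for each site and each edge outside $A$, and one for each component of $A$. The term of a component depends only on the labels adjacent to it.
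\item[(R3)] Changing one label changes it by at most $14d$.
\end{enumerate}

\subsection{Construction of the Exceptional Set}

Let $\lambda=\lceil3d/\kappa\rceil$, and let $\ell_0$ be a large integer. Define
\[
R_k=\ell_k^{\lambda},\qquad m_k=R_k^{d^2+2},\qquad M_k=R_k^{2d^2},\qquad \rho_k=M_k^3,\qquad \ell_{k+1}=M_k^5 .
\]
Thus $R_{k+1}=R_k^N$ with $N=10d^2\lambda$. We first choose $\ell_0$ large in terms of $d,K,\alpha,\nu,\zeta$, and then $\eta$ small in terms of $\ell_0$. Inequalities between powers of the scales are understood in this sense. When $k$ is fixed, we write $R,m,M,\rho$ for $R_k,m_k,M_k,\rho_k$.

We construct sets $\cD_k$ of \emph{bad} sites, increasing sets $\cB_k$ whose components have diameter at most $\ell_k/2$, and stationary potentials $U_k$ with means $\bar U_k$. We write $H_k=H_{\cB_k}$. By (R2), each term of $H_k$ involves a set of diameter at most $R_k$.

To start, let $\cD_0$ be the set of sites within distance $3R_0$ of a defective site. Let $\cB_0=\emptyset$ and
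\[
U_{0,x}(a,b)=V_x(a)+(J_{x,x+e_d}-1)\1_{\{a\ne b\}} .
\]
Suppose that the levels $0,\dots,k$ have been constructed.

\paragraph{Bad sites.}
Let $\cS_k$ be the set of $y$ such that $\Delta_j(U_i,y)>2^{-j\kappa}$ for some $i\le k$ and some $j$ with $R_k\le2^j<R_{k+1}$. Here $\Delta_j(U_i,\cdot)$ is centred at $\bar U_i$. Put
\[
\cD_{k+1}=\cS_k^{+4R_{k+1}}\cup\bigl\{y:\ |\cD_k\cap y^{+3R_{k+1}}|>m\bigr\}.
\]

\paragraph{Holes.}
Call a finite nonempty subset of $\cD_k$ \emph{linked} if, on each coordinate axis, consecutive points of its projection are at most $10\rho$ apart. A linked set of $n$ points has diameter at most $10\rho n$. If two linked sets have bounding boxes within distance $10\rho$, their union is linked.

An \emph{island} is a linked set $I$ with $|I|\le m$ that contains every linked set of at most $m$ points whose bounding box is within distance $10\rho$ of the bounding box $Q$ of $I$. Its \emph{hole} is the box $B=Q^{+3\rho}$, and we say that $B$ has level $k+1$. Let $\cB_{k+1}$ be the union of $\cB_k$ and all these holes.

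Distinct islands have bounding boxes more than $10\rho$ apart, so their holes are more than $4\rho$ apart. A hole has diameter at most $16\rho m$. A component of $\cB_{k+1}$ is therefore either a component of $\cB_k$ or a subset of a single $B^{+R}$, and its diameter is at most $\ell_{k+1}/2$.

\paragraph{Potentials.}
For a hole $B$ of level $k+1$, let $G_B(\sigma)\ge0$ be the decrease of $H_k$ obtained by optimising the labels of $\sigma$ in $B$. It depends only on $\sigma$ in $B^{+R}$. No term of $H_k$ involves two such holes, so for $\sigma\approx\theta$,
\begin{equation}\label{eq:gain}
H_{k+1}(\sigma\mid\theta)=H_k(\sigma\mid\theta)-\sum_B\bigl(G_B(\sigma)-G_B(\theta)\bigr).
\end{equation}
Let $[z_-,z_+]$ be the range of heights of $B^{+R}$. For $z_-\le z<z_+$ put
\[
u_{B,z}(a,b)=G_B(\theta^{a,b,z})-G_B(\theta^a)\1_{\{z>z_-\}}.
\]
Note that $u_{B,z}(a,a)=0$ for $z>z_-$. Write $\omega_z$ for the label of $\omega\in\Theta$ at height $z$. Considering the position of the cut, if any, we get
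\begin{equation}\label{eq:column}
\sum_{z=z_-}^{z_+-1}u_{B,z}(\omega_z,\omega_{z+1})=G_B(\omega)\qquad(\omega\in\Theta).
\end{equation}
Let $T_B$ be the set of the $\rho^{d-1}$ columns through the square of side $\rho$ based at the smallest corner of $Q$. Put $U_{k+1,x}=\rho^{1-d}u_{B,z}$ if $x$ lies in a column of $T_B$ at a height $z\in[z_-,z_+)$. At sites not of this form for any $B$, put $U_{k+1,x}=0$.

This completes the construction. We set
\[
\cB=\bigcup_k\cB_k,\qquad \cD_k^*=\cD_k\cup\bigcup_{i\ge k}\cS_i^{+4R_k}.
\]
The sets $\cD_k^*$ are not local, and they enter only the deterministic part of the proof. A hole $B$ of level $k+1$ with island $I$ is \emph{isolated} if $B^{+R}\cap\cD_k^*=I$.

\begin{lemma}[Geometry and Locality]\label{l:geo}\leavevmode
\begin{enumerate}
\item[(i)] Every point of $\cD_k\setminus\cD_{k+1}$ belongs to an island.
\item[(ii)] Let $y\notin\cD_{k+1}^*$. Then $\cD_k^*=\cD_k$ on $y^{+3R_{k+1}}$. At most $m$ holes $B$ of level $k+1$ are such that $B^{+R}$ meets $y^{+2R_{k+1}}$, and all of these are isolated.
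\item[(iii)] The set $\cD_k$ is $7R_k$-local, $\cB_k$ and $U_k$ are $\ell_k$-local, and $\|U_{k,x}\|\le\ell_k^d$. The mean $\bar U_k$ is invariant under permutations of the labels.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $y\in\cD_k\setminus\cD_{k+1}$, take $I$ maximal among the linked sets that contain $y$ and have at most $m$ points. Let $I'$ be linked, with $|I'|\le m$ and bounding box within $10\rho$ of that of $I$. Then $I\cup I'$ is linked and has diameter at most $20\rho m$. It lies in $y^{+3R_{k+1}}$, so it has at most $m$ points. By maximality $I'\subset I$.

(ii) The site $y$ is farther than $4R_{k+1}$ from every $\cS_i$ with $i\ge k$, which gives the first claim. Each $B^{+R}$ in question lies in $y^{+3R_{k+1}}$, where $\cD_k$ has at most $m$ points. Singletons are linked, so $B^{+R}\cap\cD_k=I$.

(iii) We use induction on $k$. The set $\cS_k$ is $(2R_{k+1}+\ell_k)$-local, so $\cD_{k+1}$ is $7R_{k+1}$-local. Whether $I$ is an island depends on $\cD_k$ within distance $20\rho m$ of $Q$. Hence $\cB_{k+1}$ and $U_{k+1}$ are $100\rho m$-local, and $100\rho m\le\ell_{k+1}$. By (R3), $G_B\le14d|B|\le\ell_{k+1}^d$. Finally, permuting the labels of $V$ leaves all the sets unchanged and permutes the arguments of the potentials. The last claim follows from Assumption~\ref{a:sym}.
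\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}[Sparsity]\label{l:prob}
Let $\beta=\kappa/(2N)$. For all $k\ge0$,
\begin{gather*}
\P(0\in\cS_k)\le e^{-R_k^{3\kappa/4}},\qquad \P(0\in\cD_k)\le e^{-R_k^\beta},\\
\P(0\in\cB\setminus\cB_k)\le e^{-R_k^\beta/2},\qquad \|\bar U_{k+1}\|\le R_{k+1}^{-2}.
\end{gather*}
\end{lemma}

By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:as}
\cD_k^*\cap\Lambda_{2R_k}=\emptyset\quad\text{for all large }k.
\end{equation}
Fix such a realisation. Each site then lies in finitely many $\cS_k$, so $P_jU_{i,x}\to\bar U_i$ for all $i$ and $x$. Moreover, by the definition of $\cS_k,\cS_{k+1},\dots$,
\begin{equation}\label{eq:far}
\sum_{j:\,2^j\ge R_k}\Delta_j(U_k,y)\le CR_k^{-\kappa}\qquad\text{for }y\notin\cD_k^*.
\end{equation}

\subsection{The Energy Inequality}

Say that $\sigma$ is \emph{$k$-flat at $y$} if it is flat on $y^{+R_k}$.

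\begin{proposition}\label{p:ind}
There are constants $\chi_k\ge1/2$ for which the following holds for every $k\ge0$. Let $\theta\in\Theta$, and let $\sigma\approx\theta$ be $k$-flat at every point of $\cD_k^*$. Then there is $\ts\approx\theta$ such that
\begin{enumerate}
\item[(a)] $\ts_y=\sigma_y$ whenever $y\notin\cB_k$ or $\sigma$ is $k$-flat at $y$;
\item[(b)] $H_k(\sigma\mid\theta)\ge\chi_k\,\cE(\ts\mid\theta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We show that one can take $\chi_0=1-CR_0\eta-CR_0^{-\kappa}$ and $\chi_{k+1}=\chi_k-CR_k^{-\kappa}$. All these numbers exceed $1/2$ by our choice of $\ell_0$ and $\eta$.

For $k=0$ take $\ts=\sigma$. We have
\[
H(\sigma\mid\theta)=\cE(\sigma\mid\theta)+\sum_{e\text{ horizontal, cut}}(J_e-1)+U_0(\sigma\mid\theta).
\]
An endpoint $y$ of a cut horizontal edge $e$ is not in $\cD_0^*$. So $J_e\ge1-\eta$, and $\|U_{0,x}\|\le2\eta$ on $y^{+3R_0}$. Also $\|\bar U_0\|\le C\eta$. With \eqref{eq:far} this gives $\sum_j\Delta_j(U_0,y)\le CR_0\eta+CR_0^{-\kappa}$, and Lemma~\ref{l:avg} yields (b).

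Now assume the statement at level $k$. Below, all holes have level $k+1$.

\paragraph{Step 1: Isolated holes have small gains.}
We claim that
\begin{equation}\label{eq:small}
0\le G_B(\omega)\le M\qquad\text{for isolated }B\text{ and all }\omega\in\Theta.
\end{equation}
Optimise the labels of $\omega$ in $B$, and then put label $1$ on $I^{+R}$. By (R3), the second operation costs at most $14d\,m(2R+1)^d\le M$. The resulting labelling is $k$-flat on $I$ and at every site outside $B^{+R}$, hence on $\cD_k^*$. By the induction hypothesis its energy $H_k$ is at least that of $\omega$. This proves \eqref{eq:small}.

\paragraph{Step 2: Flattening the labelling near the islands.}
Let $\sigma\approx\theta$ be $(k+1)$-flat on $\cD_{k+1}^*$. We define $\sigma'$ by modifying $\sigma$ in the holes.

A hole $B$ has \emph{type 0} if $\sigma$ is flat on $B^{+2R}$. In this case we change nothing in $B$. All but finitely many holes have type 0.

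Let $B$ be any other hole. Then $\sigma$ is not $(k+1)$-flat at any point of $B$. So $B$ is disjoint from $\cD_{k+1}^*$, and it is isolated by Lemma~\ref{l:geo}(ii). Let $\check\sigma$ be obtained from $\sigma$ by minimising $H_k$ in $B$. Consider the boxes $Q_i=Q^{+(\rho+2iR)}\subset B$ for $0\le i\le M^2$, and the $M^2$ shells $Q_{i+1}\setminus Q_i$.
\begin{itemize}
\item $B$ has \emph{type 1} if, for some $i$ and some $\omega\in\Theta$, we have $\check\sigma=\omega$ on $(Q_{i+1}\setminus Q_i)\setminus\cB_k$. Put $\sigma'=\omega$ on $Q_{i+1}$ and $\sigma'=\check\sigma$ on the rest of $B$.
\item Otherwise $B$ has \emph{type 2}. Put $\sigma'=1$ on $I^{+R}$ and $\sigma'=\check\sigma$ on the rest of $B$.
\end{itemize}
For type 2, (R3) gives $G_B(\sigma')\le M$. For type 1 we have
\begin{equation}\label{eq:type1}
G_B(\sigma')\le G_B(\omega')\quad\text{for every }\omega'\in\Theta\text{ that equals }\omega\text{ on }Q_i^{+R}.
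\end{equation}
Indeed, by (R1) we may suppose that $\check\sigma=\omega$ on the whole shell. Then $G_B(\sigma')$ is the decrease of $H_k$ when the labels of $\sigma'$ on $Q_i$ are replaced by those of $\check\sigma$. Only terms inside $Q_i^{+R}$ change, so the same replacement in $\omega'$ gives the same decrease. In particular $G_B(\sigma')\le M$ for type 1 as well.

Suppose that $\sigma$ is $(k+1)$-flat at $y$. Then every hole meeting $y^{+R}$ has type 0, so
\begin{equation}\label{eq:keep}
\sigma'=\sigma\text{ on }y^{+R},\quad\text{and }\sigma'\text{ is }k\text{-flat at }y.
\end{equation}
This covers the points of $\cD_k^*\cap\cD_{k+1}^*$. By Lemma~\ref{l:geo}(i) and (ii), any other point of $\cD_k^*$ lies in an island $I$. For all three types, $\sigma'$ is flat on $I^{+R}$. So the induction hypothesis applies to $\sigma'$ and provides $\ts$.

Since $\sigma'=\sigma$ off $\cB_{k+1}$, and by \eqref{eq:keep}, this $\ts$ satisfies (a) at level $k+1$. Write $\cE=\cE(\ts\mid\theta)$. By (R1) and \eqref{eq:gain},
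\begin{equation}\label{eq:step2}
H_{k+1}(\sigma\mid\theta)=H_{k+1}(\sigma'\mid\theta)\ge\chi_k\cE-\sum_B\bigl(G_B(\sigma')-G_B(\theta)\bigr).
\end{equation}

\paragraph{Step 3: Replacing the gains by the potential.}
Put $W_B(\cdot)=\sum_{x\in B^{+R}}U_{k+1,x}[\cdot]$. By \eqref{eq:column}, $W_B(\omega)=G_B(\omega)$ for $\omega\in\Theta$. Define the local excess
\[
\cE_B=\#\{\text{horizontal edges in }B^{+R}\text{ cut by }\ts\}+\sum_{\text{columns}}(n_B-1)_+,
\]
where $n_B$ counts the edges of the column that lie in $B^{+R}$ and are cut by $\ts$. The boxes $B^{+R}$ are disjoint, so \eqref{eq:excess} gives $\sum_B\cE_B\le\cE$. We claim that
\begin{equation}\label{eq:claim}
G_B(\sigma')\le W_B(\ts)+2M^{-1}\cE_B .
\end{equation}

For type 0, $\sigma'$ is $k$-flat at each point of $B^{+R}$. So $\ts=\sigma'$ on $B^{+R}$, it is flat there, and $G_B(\sigma')=W_B(\ts)$.

For the other two types, $W_B(\ts)$ is the average of $\Xi=\sum_zu_{B,z}(\ts_z,\ts_{z+1})$ over the columns of $T_B$, where $\ts_z$ denotes the label at height $z$ in the column. If $n_B\ge2$, then \eqref{eq:small} gives
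\[
\Xi\ge-n_BM\ge M-3M(n_B-1).
\]
If $n_B\le1$, the column agrees on $[z_-,z_+]$ with some $\omega'\in\Theta$, and $\Xi=G_B(\omega')\ge0$.

Suppose that $B$ has type 1. Then $\sigma'$ is $k$-flat on $Q_i^{+R}$, so $\ts=\omega$ there. The columns of $T_B$ pass through this box. When $n_B\le1$, \eqref{eq:type1} therefore gives $\Xi\ge G_B(\sigma')$. Since $G_B(\sigma')\le M$, we obtain
\[
W_B(\ts)\ge G_B(\sigma')-3M\rho^{1-d}\cE_B,
\]
which implies \eqref{eq:claim}.

Suppose that $B$ has type 2. The same bounds give $W_B(\ts)\ge-3M\rho^{1-d}\cE_B$. In the shells, $\ts=\check\sigma$ off $\cB_k$, so $\ts$ is flat on no shell. Each horizontal slice of a shell is connected. Hence a shell either contains a cut horizontal edge, or carries labels that depend only on the height. In the second case, a column along its outer side has $n_B\ge2$. Different shells give different edges or columns, so $\cE_B\ge M^2$. Thus $G_B(\sigma')\le M\le M^{-1}\cE_B$, and \eqref{eq:claim} follows.

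Inserting \eqref{eq:claim} in \eqref{eq:step2} gives
\begin{equation}\label{eq:step3}
H_{k+1}(\sigma\mid\theta)\ge(\chi_k-2M^{-1})\,\cE-U_{k+1}(\ts\mid\theta).
\end{equation}

\paragraph{Step 4: Averaging the potential.}
If both endpoints of a horizontal edge lie in $\cD_{k+1}^*$, then $\ts=\sigma$ on both by (a), and the edge is not cut. So each horizontal edge cut by $\ts$ has an endpoint $y\notin\cD_{k+1}^*$.

Let $2^j<R_{k+1}$ and $|x-y|\le2^j$. The square defining $P_jU_{k+1,x}$ lies in $y^{+2R_{k+1}}$. By Lemma~\ref{l:geo}(ii) and \eqref{eq:small}, at most $m$ holes contribute to it, each with $\|u_{B,z}\|\le M$. Hence
\[
\|P_jU_{k+1,x}\|\le mM\max(\rho,2^j)^{1-d}.
\]
Summing over these $j$, and using \eqref{eq:far} for the remaining ones, we obtain
\[
\sum_j\Delta_j(U_{k+1},y)\le4mM\rho^{2-d}+2R_{k+1}\|\bar U_{k+1}\|+CR_{k+1}^{-\kappa}\le CR_k^{-\kappa}.
\]
Lemma~\ref{l:avg} now gives $|U_{k+1}(\ts\mid\theta)|\le CR_k^{-\kappa}\cE$. With \eqref{eq:step3}, this proves (b) at level $k+1$.
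\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
(a) By Lemma~\ref{l:geo}(i), $\cD_k\subset\cB\cup\cD_{k+1}$. So \eqref{eq:as} implies $\cD_0\subset\cB$.

Given $r\ge0$, let $k$ be the least index with $r<\ell_{k+1}$. Suppose that $0$ lies in a component of $\cB$ of diameter at least $r$. Then $\cB\setminus\cB_k$ meets $\Lambda_{\ell_k}$. This is clear for $k=0$. For $k\ge1$ it holds because $r\ge\ell_k$ and the components of $\cB_k$ have diameter at most $\ell_k/2$. By Lemma~\ref{l:prob}, the probability is at most
\[
(3\ell_k)^de^{-R_k^\beta/2}\le\zeta e^{-R_k^{\beta/2}}\le\zeta e^{-r^\gamma},\qquad\gamma=\beta/(20d^2).
\]

(b) Put $\theta^*=\theta^{\cB}$. Given $\sigma\approx\theta^*$, let $\sigma^\circ$ equal $\sigma$ off $\cB$ and $\theta$ on $\cB$. Then $\sigma^\circ\approx\theta$ and $H(\sigma\mid\theta^*)\ge H_{\cB}(\sigma^\circ\mid\theta)$.

Take $k$ large. The finitely many components of $\cB$ adjacent to $\{\sigma^\circ\ne\theta\}$ are then components of $\cB_k$, so $H_{\cB}(\sigma^\circ\mid\theta)=H_k(\sigma^\circ\mid\theta)$. By \eqref{eq:as}, $\sigma^\circ$ is $k$-flat on $\cD_k^*$. Proposition~\ref{p:ind} gives \eqref{eq:main}.

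It remains to undo the truncation of $V$. The labelling $\theta^*$ uses no truncated value. Off $\cB$ there is none. In $\cB$, replacing such a label by the best one would lower the energy by at least $10d-4d$. So restoring $V$ can only increase $H(\sigma\mid\theta^*)$.
\end{proof}

\section{Boundary Consistency at Vanishing Contrast}\label{s:bc}

Under Assumption~\ref{a:desc}, the energy $H^0$ satisfies Assumption~\ref{a:sym}. For any $\eta$, its disorder is $\eta$-weak once $\epsilon$ is small. Let $\cB$ and $\theta^*$ refer to $H^0$.

\begin{theorem}[Recovery off the Exceptional Set]\label{th:local}
Let $d\ge4$, and let Assumption~\ref{a:desc} hold with $\alpha>2$. There are $C_0=C_0(d,\alpha)$ and $\epsilon_0,L_0>0$, the last two depending on $d,K,\alpha,\nu,\tau$, such that for $\epsilon\le\epsilon_0$ we have $\P(0\in\cB)\le1/16$ and the following holds.

For $L\ge L_0$, there is an event of probability at least $1-1/L$ on which, for all $\theta\in\Theta$ and all $\delta$ with
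\[
(\log L)^{C_0}/L\le\delta\le(\log L)^{-C_0},
\]
every labelling $\sigma$ of $\Lambda_L$ that minimises $H^\delta$ given its values outside $\Lambda_{L-1}$ satisfies
\[
\sigma=\theta\quad\text{on }\Lambda_{L/2}\setminus\cB .
\]
On the same event, the components of $\cB$ that meet $\Lambda_L$ have diameter at most $(\log L)^{C_0}$.
\end{theorem}

The values outside $\Lambda_{L-1}$ are arbitrary. The theorem therefore applies to any true partition of a larger domain, in each cube where that partition is flat. The lower limit on $\delta$ is optimal up to the logarithm. Indeed, if $\delta=o(1/L)$ and the boundary crosses $\Lambda_L$, then even without noise a constant labelling has lower energy than the truth.

\begin{proof}
\emph{Step 1: The event.}
Put $c_\tau=1+4d/\tau$. Let $w_x$ be the number of sites in the components of $\cB$ that contain $x$ or are adjacent to it. By Theorem~\ref{th:rigid}(a) we may choose $\zeta$ so that $\E w_0\le1/(16c_\tau)$. In particular $\P(0\in\cB)\le1/16$.

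Let $k$ be the least index with $R_k^\beta\ge(\log L)^2$, and put $r=R_k$. For large $L$ we have $r\le(\log L)^{2N/\beta}$. The analogue of $w$ for $\cB_k$ is $3\ell_k$-local, and it is bounded by $w$ and by $(3\ell_k)^d$. By Lemmas~\ref{l:prob} and~\ref{l:conc}, with probability at least $1-1/L$ we have $\cB=\cB_k$ on $\Lambda_{2L}$ and
\begin{equation}\label{eq:w}
c_\tau\sum_{x\in\Sigma}w_x\le r^{d-1}/8\quad\text{for every square }\Sigma\subset\Lambda_L\text{ of side }r.
\end{equation}
We work on this event, and take $C_0=2dN/\beta+2$. The bound on the diameters follows, and $\delta r^{d-1}\le1$.

\emph{Step 2: The effect of the contrast.}
The gradient of $y\mapsto\exp(-\|y\|_2^2/2\tau^2)$ has norm at most $\min(1/\tau,\|y\|_2/\tau^2)$. So $|J^\delta_{st}-J^0_{st}|\le2\delta/\tau$ on every edge.

If $s\notin\cB$, then $J^0_{st}\ge1-\eta$, and hence $\epsilon\|\xi_s-\xi_t\|_2\le2\tau\sqrt\eta$. In this case $|J^\delta_{st}-J^0_{st}|\le\delta/(8d)$, provided that $\eta$ is small and $L$ is large. Apart from the change of couplings and a constant, $H^\delta-H^0$ equals $\delta\,\#\{s:\sigma_s\ne\theta_s\}$.

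\emph{Step 3: A comparison.}
Let $\Gamma_n=[-nr,nr)^d$, where $\Gamma_{n+1}\subset\Lambda_{L-1}$, and put
\[
Z_n=\{x\in\Gamma_n\setminus\cB:\sigma_x\ne\theta_x\}.
\]
Let $F_n$ be the union of the components of $\cB$ adjacent to $Z_n$. Exchange $\sigma$ and $\theta^*$ on $Z_n\cup F_n$. This turns $\sigma$ into a labelling $\sigma'$, and $\theta^*$ into a labelling $\sigma''$.

An edge leaving $Z_n\cup F_n$ ends at a site $y\in\Gamma_{n+1}\setminus\cB$. There $\sigma_y=\theta^*_y$, unless $y\in Z_{n+1}\setminus Z_n$. Therefore
\[
H^0(\sigma\mid\sigma')\ge H^0(\sigma''\mid\theta^*)-4d\,|Z_{n+1}\setminus Z_n|.
\]
Apply \eqref{eq:main} to $\sigma''$, and write $\cE=\cE(\ts\mid\theta)$ for the resulting $\ts$. By minimality of $\sigma$ and Step 2,
\begin{equation}\label{eq:comp}
0\ge H^\delta(\sigma\mid\sigma')\ge\tfrac12\cE+\delta\bigl(\tfrac34|Z_n|-c_\tau|F_n|\bigr)-4d\,|Z_{n+1}\setminus Z_n|.
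\end{equation}

Tile $\Gamma_n$ by squares of side $r$. By \eqref{eq:w}, we have $c_\tau|F_n|\le\frac18r^{d-1}\times\#\{\text{tiles meeting }Z_n\}$. Consider a tile $\Sigma$ that meets $Z_n$.
\begin{itemize}
\item If $\Sigma\setminus\cB\subset Z_n$, then $|Z_n\cap\Sigma|\ge r^{d-1}/2$ by \eqref{eq:w}.
\item Otherwise $\ts$ agrees with $\theta$ at one site of $\Sigma$ and differs from it at another. Then $\ts$ cuts a horizontal edge of $\Sigma$.
\end{itemize}
Thus $c_\tau|F_n|\le\frac14|Z_n|+\frac18r^{d-1}\cE$. Since $\delta r^{d-1}\le1$, \eqref{eq:comp} yields
\[
|Z_{n+1}|\ge\bigl(1+\delta/(8d)\bigr)|Z_n|.
\]
If $\sigma\ne\theta$ somewhere in $\Lambda_{L/2}\setminus\cB$, we can iterate this at least $L/(4r)$ times, starting from a nonempty set. We get $(1+\delta/(8d))^{L/(4r)}\le(2L+1)^d$. For large $L$ this is false, because $\delta L/r\ge(\log L)^2$.
\end{proof}

\begin{corollary}[Boundary Consistency]\label{cor:bc}
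Under the hypotheses of Theorem~\ref{th:local} with $\epsilon\le\epsilon_0$, the clustering is boundary consistent along every sequence $\delta_L\to0$ with $\delta_L\ge(\log L)^{C_0+1}/L$.
\end{corollary}

\begin{proof}
Let $L'=\lfloor\min(L/2,\delta_L^{-2})\rfloor$, which tends to infinity. For $x\in\Lambda_{L/2}$, Theorem~\ref{th:local} applies in $x+\Lambda_{L'}$ and gives $\P(\hat\sigma_x\ne\theta_x,\ x\notin\cB)\le1/L'$. By Markov's inequality, the fraction of such sites in a square tends to zero in probability, uniformly in $\theta$ and in the square.

The fraction of a large square covered by $\cB$ tends in probability to $\P(0\in\cB)\le1/16$. To see this, apply Lemma~\ref{l:conc} to $\1_{\cB_k}$ and Markov's inequality to $\cB\setminus\cB_k$, and then let $k\to\infty$.
\end{proof}

\section{Sharpness of the Threshold}\label{s:sharp}

\begin{theorem}[Loss of Boundary Consistency]\label{th:sharp}
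Let $K=2$ and $\tau=\infty$, and let Assumption~\ref{a:desc} hold. Put $g_s=\xi_s(1)-\xi_s(2)$. Suppose that either
\begin{enumerate}
\item[(i)] $d\in\{2,3\}$; or
\item[(ii)] $\alpha\le2$ and $\mathrm{Cov}(g_s,g_t)\ge c(1+|s-t|)^{-\alpha}$ for some $c>0$ and all $s,t$.
\end{enumerate}
Then, for every $\epsilon>0$, the clustering is not boundary consistent along any sequence of positive contrasts $\delta_L\to0$.
\end{theorem}

\begin{proof}
Write $\delta=\delta_L$. Let $h^z$ equal $1$ at heights at most $z$ and $-1$ above. When the truth is $\theta^{1,2,z}$, the set $A^z(g)=\{\hat\sigma=1\}$ minimises
\[
|\partial A|-\sum_{s\in A}(\epsilon g_s+\delta h^z_s)
\]
over $A\subset\Lambda_L$, where $\partial A$ is the set of cut edges in $\Lambda_L$. The minimiser is almost surely unique, because the covariance matrix $\Gamma$ of $g|_{\Lambda_L}$ is nonsingular. By submodularity of $|\partial A|$, it increases with the field. In particular the sets $S^z=A^z(g)\setminus A^{z-1}(g)$ are disjoint.

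Let $r=\lfloor\min(1/\delta,L/2)\rfloor$, which tends to infinity, and let $T=\{1,\dots,r\}^{d-1}\times\Z$. Let $n_z$ count the edges that leave $T$ and have both endpoints in $S^z$. Then $\sum_zn_z\le2d\,r^{d-2}(2L+1)$. So there is a deterministic $z$ with $|z|\le L/2$ and $\E n_z\le6d\,r^{d-2}$. Let $\Sigma$ be the slice of $T$ at height $z$.

There is a function $f\ge0$ on $\Lambda_L$ with $f\ge1$ on $\Sigma$ and $f^\top\Gamma^{-1}f\le Cr^2$, where $C$ does not depend on $L$. In case (i), take $f=\1_\Sigma$ and use the nugget. In case (ii) with $d\ge4$, take $f=c^{-1}r^{\alpha-d+1}\Gamma\1_\Sigma$. Then $f^\top\Gamma^{-1}f\le Cr^\alpha$, because $\1_\Sigma^\top\Gamma\1_\Sigma\le Cr^{2(d-1)-\alpha}$.

Fix $t$ with $\epsilon t=2+48d$, and put
\[
A=A^z(g),\qquad A'=A^{z-1}(g+tf/r),\qquad W=(A\setminus A')\cap T.
\]
By monotonicity, $A\setminus A'\subset S^z$. Replace $A$ by $A\setminus W$ and $A'$ by $A'\cup W$. The total number of cut edges can increase only at edges joining $W$ to $(A\setminus A')\setminus W$. It therefore increases by at most $2n_z$. Adding the two minimality inequalities gives
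\[
0\le2n_z+2\delta\,|W\cap\Sigma|-\frac{\epsilon t}{r}\sum_{s\in W}f_s .
\]
Since $\delta r\le1$, it follows that $48d\,|W\cap\Sigma|\le2rn_z$. Hence
\begin{equation}\label{eq:contra}
\E|W\cap\Sigma|\le|\Sigma|/4 .
\end{equation}

Suppose that the clustering is boundary consistent. With probability tending to one, $A$ covers at least three quarters of $\Sigma$, and $A^{z-1}(g)$ covers at most one quarter. For any Borel set $F$, the Cauchy--Schwarz inequality gives
\[
\P(g+tf/r\in F)\le\exp\Bigl(\frac{t^2f^\top\Gamma^{-1}f}{2r^2}\Bigr)\P(g\in F)^{1/2},
\]
and the exponential factor is bounded in $L$. So $A'$ also covers at most one quarter of $\Sigma$ with probability tending to one. Then $|W\cap\Sigma|\ge|\Sigma|/2$ with probability tending to one, which contradicts \eqref{eq:contra}.
\end{proof}

\section{Conclusions and Gibbsian Perspectives}\label{s:end}

Consider two labels, constant couplings, and noise satisfying Assumption~\ref{a:desc} for which $\mathrm{Cov}(g_s,g_t)\asymp(1+|s-t|)^{-\alpha}$. Let the contrast vanish, but no faster than $(\log L)^{C_0+1}/L$. Corollary~\ref{cor:bc} and Theorem~\ref{th:sharp} show that the clustering is boundary consistent at weak noise if and only if $\min(\alpha,d-1)>2$. The positive direction holds for any number of labels and for the data-dependent couplings in \eqref{eq:Hdelta}. It rests on \eqref{eq:main}: once the labels in a sparse set are optimised, the disordered energy retains half the stiffness of the pure one.

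Several questions remain. We have treated minimisers only, and not Gibbs measures at positive temperature. Exact recovery concerns axis-parallel pieces of the boundary, and tilted pieces may behave differently. The converse uses monotonicity, so it is proved only for two labels and constant couplings. Finally, the nugget enters through Lemma~\ref{l:dec}, and we do not know whether Theorem~\ref{th:rigid} needs it.

\appendix
\section{Proof of Lemma~\ref{l:prob}}

\begin{proof}
Let $i\le k$ and $r=2^j\in[R_k,R_{k+1})$. Apply Lemma~\ref{l:conc} to an entry of $U_i$, with $u=r^{-1-\kappa}$. Since $r\ge\ell_i^\lambda$,
\[
u^2r^\alpha\ell_i^{-3d}=r^{2\kappa}\ell_i^{-3d}\ge r^\kappa\ge R_k^\kappa .
\]
A union bound over $i$, $j$, the base point and the entry gives
\[
\P(0\in\cS_k)\le2K^2(k+1)(3R_{k+1})^{d+1}e^{-cR_k^\kappa}\le e^{-R_k^{3\kappa/4}}.
\]

Put $\pi_k=\P(0\in\cD_k)$. Then $\pi_0\le(7R_0)^d\eta\le e^{-R_0^\beta}$ by the choice of $\eta$. Assume that $\pi_k\le e^{-R^\beta}$, where $R=R_k$.

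Suppose that $\Lambda_{3R_{k+1}}$ contains more than $m=R^{d^2+2}$ points of $\cD_k$. A greedy choice gives $R$ of them at mutual distances greater than $R^d$, because each choice excludes at most $(2R^d+1)^d\le R^{d^2+1}$ points. For any $R$ sites so separated, the events that they belong to $\cD_k$ depend on disjoint cubes of radius $7R$. The double sum in Lemma~\ref{l:dec} is at most $R(15R)^d(R^d/2)^{-2}\le\nu$, so we may take $q=2$. Hence
\[
\P\bigl(|\cD_k\cap\Lambda_{3R_{k+1}}|>m\bigr)\le\bigl((7R_{k+1})^d\pi_k^{1/2}\bigr)^R\le e^{-R}.
\]
It follows that
\[
\pi_{k+1}\le(9R_{k+1})^de^{-R^{3\kappa/4}}+e^{-R}\le e^{-R^{\kappa/2}}=e^{-R_{k+1}^\beta},
\]
which closes the induction.

If the origin lies in $B^{+R_k}$ for a hole $B$ of level $k+1$, then $\cD_k$ meets $\Lambda_{\ell_{k+1}}$. This has probability at most $(3\ell_{k+1})^d\pi_k$. Therefore
\[
\P(0\in\cB\setminus\cB_k)\le\sum_{i\ge k}(3\ell_{i+1})^d\pi_i\le e^{-R_k^\beta/2},\qquad
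\|\bar U_{k+1}\|\le\ell_{k+1}^d(3\ell_{k+1})^d\pi_k\le R_{k+1}^{-2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Aizenman and Wehr(1990)]{AW} M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Communications in Mathematical Physics}, 130, 489--528, 1990.
\bibitem[Bassan et al.(2023)]{BGP} M. Bassan, S. Gilboa and R. Peled. Non-constant ground configurations in the disordered ferromagnet. arXiv:2309.06437, 2023.
\bibitem[Bhattacharyya and Sang(2026)]{BS} S. Bhattacharyya and H. Sang. Consistent spatial clustering of complex objects via Bregman geometry. arXiv:2610.04166, 2026.
\bibitem[Bouka(2026)]{Bouka} S. Bouka. Spatial functional $k$-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921, 2026.
\bibitem[Bovier and K\"ulske(1994)]{BoK94} A. Bovier and C. K\"ulske. A rigorous renormalization group method for interfaces in random media. \emph{Reviews in Mathematical Physics}, 6, 413--496, 1994.
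\bibitem[Bovier and K\"ulske(1996)]{BoK96} A. Bovier and C. K\"ulske. There are no nice interfaces in $(2+1)$-dimensional SOS models in random media. \emph{Journal of Statistical Physics}, 83, 751--759, 1996.
\bibitem[Bricmont and Kupiainen(1988)]{BK} J. Bricmont and A. Kupiainen. Phase transition in the 3d random field Ising model. \emph{Communications in Mathematical Physics}, 116, 539--572, 1988.
\bibitem[Cai et al.(2026)]{Cai} B. Cai, Y. Chen, K. Fang and X. Lin. Fused spatial latent block models for co-clustering. arXiv:2606.04495, 2026.
\bibitem[Chen et al.(2015)]{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280, 643--689, 2015.
\bibitem[Ding and Zhuang(2021)]{DZ} J. Ding and Z. Zhuang. Long range order for random field Ising and Potts models. arXiv:2110.04531, 2021.
\bibitem[Dobrushin(1972)]{Dob} R. L. Dobrushin. Gibbs state describing coexistence of phases for a three-dimensional Ising model. \emph{Theory of Probability and Its Applications}, 17, 582--600, 1972.
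\bibitem[G\'acs(2001)]{Gacs} P. G\'acs. Reliable cellular automata with self-organization. \emph{Journal of Statistical Physics}, 103, 45--267, 2001.
\bibitem[Geman and Geman(1984)]{GG} S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 6, 721--741, 1984.
\bibitem[Greig et al.(1989)]{GPS} D. M. Greig, B. T. Porteous and A. H. Seheult. Exact maximum a posteriori estimation for binary images. \emph{Journal of the Royal Statistical Society B}, 51, 271--279, 1989.
\bibitem[Imbrie(1985)]{Imb} J. Z. Imbrie. The ground state of the three-dimensional random-field Ising model. \emph{Communications in Mathematical Physics}, 98, 145--176, 1985.
\bibitem[Imry and Ma(1975)]{IM} Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Physical Review Letters}, 35, 1399--1401, 1975.
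\bibitem[Nattermann(1983)]{Nat} T. Nattermann. Instabilities in Ising systems with short- and long-range-correlated random fields. \emph{Journal of Physics C}, 16, 6407, 1983.
\end{thebibliography}
\end{document}
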